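# Separating the Dimension from the Tail in Linear Bandits with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-armed linear bandits whose payoffs have only $1+\epsilon$ moments, the known worst-case regret bounds multiply $T^{\frac1{1+\epsilon}}$ by a power of the dimension $d$. We ask whether this factor survives when each arm keeps its own unknown noise law while its context changes. It does not. If the noise law is determined by one of $M$ observed labels, such as the arm's identity, the regret is $\widetilde O(\sqrt{dT}+M^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$, even when time-varying symmetric noise is added. If the arms also share a common shock, the regret is $\widetilde O(\sqrt{d+M}\,T^{\frac2{3+\epsilon}}+(M-1)^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$. Lower bounds show that both rates are optimal up to logarithms for $2\le M\le d\le\sqrt T$ and suitably many arms.

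## 1 Introduction

In a stochastic linear bandit, the learner sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ in round $t$ and plays an arm $a_t$. It observes only that arm's payoff, where $r_{t,a}=x_{t,a}^\top\theta_*+\eta_{t,a}$. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta_*-x_{t,a_t}^\top\theta_*\Big).$$

For noise with a bounded moment of order $1+\epsilon\in(1,2]$, Xue, Wang, Wang and Zhang [2020] proved an upper bound $\widetilde O(\sqrt d\,T^{\frac1{1+\epsilon}})$ and a lower bound $\Omega(d^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$. Their lower bound obtains its power of $d$ by cutting time into about $d/K$ stages and reassigning the arms' noise laws in each stage. In their experiments the contexts change but the noise law never does. This suggests a question:

*If each arm keeps its noise law while its context moves, does the dimension still multiply $T^{\frac1{1+\epsilon}}$?*

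The question needs their setting, because in a fixed arm set an arm cannot be separated from its context. We study it in a model that also fits their financial motivation. Each asset or sector has a persistent, possibly skewed, noise law. On top of it come symmetric fluctuations of changing size and a market-wide shock. Our contributions are the following.

- Without the shock, we obtain regret $\widetilde O(\sqrt{dT}+M^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$ for $M$ labelled noise laws. For four arms and $\epsilon=1/2$, this replaces $\sqrt d\,T^{2/3}$ by $\sqrt{dT}+T^{2/3}$.
- With the shock, the coefficient of $T^{\frac1{1+\epsilon}}$ still contains no power of $d$. The dimension multiplies only $T^{\frac2{3+\epsilon}}$.
- We prove matching lower bounds. In particular, a bounded shock and symmetric heavy-tailed noise each allow regret of order $\sqrt T$, but together they force the exponent $\frac2{3+\epsilon}$. To our knowledge this phenomenon is new.

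## 2 Related Work

We write $p=1+\epsilon$, $q=p/\epsilon$ and $\|x\|_A=\sqrt{x^\top Ax}$. The vectors $\mathbf e_j$ are the standard basis, and $\psi_h$ clips a number to $[-h,h]$.

### 2.1 Bandit Learning with Light-Tailed Payoffs

Auer [2002] and Chu et al. [2011] obtained $\widetilde O(\sqrt{dT})$ regret through a staged master algorithm, which we reuse. Semiparametric bandits add a bounded shift common to all arms. Randomizing the action removes it [Greenewald et al., 2017; Krishnamurthy et al., 2018], and Kim et al. [2025] reach $\widetilde O(\sqrt{dT})$ for fixed arms by comparing each arm with an anchor. We borrow both devices.

### 2.2 Bandit Learning with Heavy-Tailed Payoffs

Bubeck et al. [2013] established the rate $K^{1/q}T^{1/p}$ without contexts. Linear payoffs were treated by Medina and Yang [2016], Shao et al. [2018] and Xue et al. [2020]. Tajdini et al. [2025] improved the dependence on $d$ for general fixed arm sets. For finite sets their upper and lower bounds have the factors $\sqrt d$ and $d^{1/q}$, up to logarithms. Zhong et al. [2021] obtained $\sqrt T$ regret for symmetric noise by replaying arms.

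Huber regression under symmetric noise was analyzed by d'Orsi et al. [2021] and Pensia et al. [2020]. The latter also symmetrize noise by differencing pairs of samples. Their bounds control the norm of the error, which would cost us an extra $\sqrt d$. We obtain a bound in each fixed direction by randomly perturbing the objective, a device from private learning [Chaudhuri et al., 2011].

## 3 Algorithms

**Assumption 1.** The contexts $x_{t,a}$ and labels $c_{t,a}\in\{1,\dots,M\}$ are fixed in advance and revealed at the start of round $t$. We have $\|x_{t,a}\|\le1$, $\|\theta_*\|\le1$ and
$$\eta_{t,a}=\chi_{t,a}+\zeta_{t,a}+\xi_t .$$
The three terms are independent, as are different rounds. Each term has $p$-th absolute moment at most $v$. Moreover:

- $\chi_{t,a}$ has an unknown mean-zero law $Q_{c_{t,a}}$;
- $\zeta_{t,a}$ is symmetric about zero, with a law that may depend arbitrarily on $(t,a)$;
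- the shock $\xi_t$ has a law that may depend arbitrarily on $t$, and it need not be centered.

The opening question is the case $c_{t,a}=a$ with $\zeta=\xi=0$. The learner knows $T\ge2$, $\delta\in(0,1)$, $\epsilon$, $v$ and $M$. Put
$$b=1+3v^{1/p},\qquad L=\ln(8dMKT^3/\delta),$$
so that $\mathbb E|r_{t,a}|^p\le b^p$. For a finite sequence $U=(U_i)$, define the clipped sum
$$\mathsf C_k(U;B)=\sum_i\psi_{BL^{-1/k}}(U_i).$$
We apply it to payoffs with arm-dependent weights, following the algorithm BTC of Xue et al. [2020].

### 3.1 Basic Algorithms

A basic algorithm specifies how to explore an arm and what to record. From a set of records it returns an estimate $\hat r_a$ and a width $w_a$ for each candidate arm. The *design* consists of the recorded rounds, the arms chosen for exploration, and the past and current candidate sets. Our widths depend only on the design.

#### Paired Huber Regression

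Suppose there is no shock, and let $\bar x_c$ be the average recorded context with label $c$. Then
$$x^\top\theta_*=\bar x_c^\top\theta_*+(x-\bar x_c)^\top\theta_* .$$
The first term is one heavy-tailed mean per label. The second can be learned from differences of payoffs with equal labels, whose noise is symmetric.

**Algorithm 1 (BPH).** Set $\lambda=3600L$, $\tau=14b$ and $\alpha_1=24b\sqrt\lambda$. To explore an arm, play it and record its context, label and payoff $(x_i,c_i,r_i)$. To estimate:

1. Let $n_c$ count the records with label $c$. Set $G=\lambda I+\frac14\sum_i(x_i-\bar x_{c_i})(x_i-\bar x_{c_i})^\top$.
2. Within each label, draw uniformly random pairs without replacement until at most one record is left. For the $k$-th pair $(i,j)$, put $z_k=(x_i-x_j)/2$ and $y_k=(r_i-r_j)/2$.
3. Draw independent $g_k\sim N(0,1)$ and let $\hat\theta$ solve
$$\lambda\theta=\sum_kz_k\big[\psi_\tau(y_k-z_k^\top\theta)+2\tau g_k\big].\tag{1}$$
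4. For a candidate $a$ with context $x$ and label $c$, return $w_a=\infty$ if $n_c=0$. Otherwise return
$$\hat r_a=\mathsf C_p\big((r_i/n_c)_{i:c_i=c};\,bn_c^{-1/q}\big)+(x-\bar x_c)^\top\hat\theta,$$
$$w_a=\alpha_1\|x-\bar x_c\|_{G^{-1}}+4b(L/n_c)^{1/q}.$$

Equation (1) is the first-order condition of a strongly convex problem, so it has a unique solution.

**Proposition 1.** *Suppose that $\xi_t\equiv0$ and the design is fixed. For each candidate $a$, with probability at least $1-8dTe^{-L}$, BPH satisfies $|\hat r_a-x_{t,a}^\top\theta_*|\le w_a$.*

#### Clipping and Flows

A shock destroys the symmetry of differences across rounds. We use instead the fact that a clipped mean is almost additive over independent summands. Clipped payoffs therefore follow an almost linear model with one offset per round and one per label. A coin flip cancels the round offsets, and a flow between labels cancels the label offsets.

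**Algorithm 2 (BCF).** Set $h=bT^{\frac1{2+p}}$, $\omega=T^{\frac{2-p}{2(2+p)}}$ and $\alpha_2=60b\omega\sqrt L$. Let the anchor $o$ be the first candidate. Represent a candidate $a$ by
$$u=(z,m)=(x_{t,a}-x_{t,o},\ \mathbf e_{c_{t,a}}-\mathbf e_{c_{t,o}})\in\mathbb R^{d+M}.$$
To explore $a$, draw a fair sign $\sigma$. Play $a$ if $\sigma=1$ and $o$ otherwise, and record $u$ together with $y=2\sigma r_{t,a_t}$. To estimate from records $(u_i,y_i)$, where $u_i=(z_i,m_i)$:

1. Set $A=I/M+\sum_iu_iu_i^\top$.
2. Return
$$w_a=\min_{f:\ \sum_if_im_i=m}\ \alpha_2\Big\|u-\sum_if_iu_i\Big\|_{A^{-1}}+8bL^{1/q}\|f\|_p,$$
with $w_a=\infty$ if no $f$ is feasible.
3. For a minimizer $f$, put $\tilde u=u-\sum_if_iu_i$ and $\beta_i=\tilde u^\top A^{-1}u_i$. Return
$$\hat r_a=\mathsf C_p\big((f_iy_i)_i;\,2b\|f\|_p\big)+\mathsf C_2\big((\beta_i\psi_{2h}(y_i))_i;\,2b\omega\|\tilde u\|_{A^{-1}}\big).$$

**Proposition 2.** *Suppose that the design is fixed. For each candidate $a$, with probability at least $1-4e^{-L}$, BCF satisfies $|\hat r_a-(x_{t,a}-x_{t,o})^\top\theta_*|\le w_a$.*

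### 3.2 Master Algorithm

**Algorithm 3 (SupBPH and SupBCF).** Keep record sets $\Psi^1,\dots,\Psi^S$, initially empty, where $S=\lceil\log_2T\rceil$. Begin each round with all arms as candidates. For $s=1,\dots,S$:

1. Run the basic algorithm on $\Psi^s$ with fresh randomness.
2. If some candidate has $w_a>2^{-s}$, explore the first such candidate, add the record to $\Psi^s$, and end the round.
3. Otherwise keep only the candidates with $\hat r_a\ge\max_{a'}\hat r_{a'}-2^{1-s}$.

If the round passes all stages, play any remaining candidate.

Below, $C$ denotes an absolute constant.

**Theorem 1.** *Under Assumption 1 with $\xi_t\equiv0$, with probability at least $1-\delta$, SupBPH satisfies*
$$R(T)\le Cb\Big(L\sqrt{dT}+(ML)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}\Big).$$

**Remark.** Taking $M=K$ answers the opening question. The labels must be observed, since the hard instances of Xue et al. use only two noise laws with a hidden assignment. Those instances can be labelled by the pair (stage, arm), which gives $M\le d$. For every $M\le d\le T$, Theorem 1 attains their lower-bound rate $d^{1/q}T^{1/p}$ up to logarithms.

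**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, SupBCF satisfies*
$$R(T)\le CbL\Big(\sqrt{d+M}\;T^{\frac2{3+\epsilon}}+(M-1)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}\Big).$$

**Remark.** For $\epsilon<1$ we have $\frac12<\frac2{3+\epsilon}<\frac1{1+\epsilon}$. With centered shocks, Assumption 1 is a special case of the model of Xue et al., and Theorem 2 improves their bound polynomially when $M\le d$ and $\epsilon<1$. Their guarantees do not cover uncentered shocks.

## 4 Lower Bound

**Theorem 3.** *Let $v=25$ and $K\ge2$. For every algorithm there are instances of Assumption 1 with the following properties.*

*(a) If $2\le M\le\min\{d,K\}$ and $T\ge d^2$, some instance with $\zeta=\xi=0$ has*
$$\mathbb ER(T)\ge\tfrac1{64}\Big(\sqrt{dT}+M^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}\Big).$$

*(b) If $d\ge16\ln K$ and $T\ge K$, some instance with $\chi=0$ and deterministic shocks $\xi_t\in\{-1,1\}$ has*
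$$\mathbb ER(T)\ge\tfrac1{200}\min\Big\{K^{\frac{1+\epsilon}{3+\epsilon}},\sqrt{d/\ln K}\Big\}\,T^{\frac2{3+\epsilon}}.$$

**Remark.** Take $\delta=1/T$. Theorem 1 is then optimal up to logarithms throughout the range of (a). Theorem 2 is optimal up to logarithms when $M\le d$, $T\ge d^2$ and $d^{3/2}\le K\le\min\{T,e^{d/16}\}$.

## 5 Analysis

### 5.1 Proof of Proposition 1

The first lemma is the standard truncation bound.

**Lemma 1.** *Let $k\in(1,2]$, and let $U_i$ be independent with $\sum_i\mathbb E|U_i|^k\le B^k$. With probability at least $1-2e^{-L}$,*
$$\Big|\mathsf C_k(U;B)-\sum_i\mathbb EU_i\Big|\le4BL^{1-1/k}.$$

**Proof.** The case $B=0$ is trivial. Otherwise put $h'=BL^{-1/k}$. The bias is at most $B^kh'^{1-k}=BL^{1-1/k}$, and the variance is at most $V=B^kh'^{2-k}$. Bernstein's inequality bounds the deviation by $\sqrt{2VL}+\frac43h'L\le3BL^{1-1/k}$. ∎

The next lemma uses the matrix Laplace method of Ahlswede and Winter [2002].

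**Lemma 2.** *Let $0\preceq X_k,Y_k\preceq2I$ be finite adapted sequences of $d\times d$ matrices with $\mathbb E[X_k-Y_k\mid\mathcal F_{k-1}]\preceq0$. Suppose that $\Gamma=\lambda I+\sum_kX_k$ is deterministic. With probability at least $1-de^{-L}$,*
$$\lambda I+2\sum_kY_k\succeq\tfrac45\Gamma.$$

**Proof.** Put $\tilde X_k=\frac\lambda2\Gamma^{-1/2}X_k\Gamma^{-1/2}$ and define $\tilde Y_k$ likewise. Both lie between $0$ and $I$. For $D_k=(\tilde X_k-2\tilde Y_k)/10$ we have $D_k^2\preceq(2\tilde X_k+8\tilde Y_k)/100$. Hence
$$e^{D_k}\preceq I+D_k+D_k^2\preceq I+0.12(\tilde X_k-\tilde Y_k),$$
and $\mathbb E[e^{D_k}\mid\mathcal F_{k-1}]\preceq I$.

Iterating the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}\exp(\sum_kD_k)\le d$. So $\sum_kD_k\preceq LI$ with the stated probability. This means $\sum_k(X_k-2Y_k)\preceq(20L/\lambda)\Gamma\preceq\Gamma/5$. ∎

We also use two standard concentration inequalities [Boucheron et al., 2013, Chapter 5].

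- If $H$ is $\Lambda$-Lipschitz and $g$ is a standard Gaussian vector, then $\mathbb Ee^{\gamma(H(g)-\mathbb EH)}\le e^{\gamma^2\Lambda^2/2}$.
- Let $\sigma$ be uniform on $\{-1,1\}^n$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. If $\sum_i(H(\sigma^i)-H(\sigma))^2\le V$ everywhere, then $\mathbb Ee^{\gamma(H(\sigma)-\mathbb EH)}\le e^{\gamma^2V/4}$.

**Lemma 3.** *Fix $z_1,\dots,z_n$ in the unit ball and put $A=\lambda I+\sum_iz_iz_i^\top$. Let $y_i=z_i^\top\theta_*+\nu_i$, where the $\nu_i$ are independent and symmetric with $\mathbb E|\nu_i|\le b$. For fixed $x$, with probability at least $1-(d+2n+2)e^{-L}$, the solution of (1) satisfies*
$$|x^\top(\hat\theta-\theta_*)|\le12b\sqrt\lambda\,\|x\|_{A^{-1}}.$$

**Proof.** *Step 1: an auxiliary equation.* Write $\nu_i=\sigma_i|\nu_i|$, with independent fair signs that are independent of the magnitudes. Let $\mathcal I=\{i:|\nu_i|\le2b\}$. Each index belongs to $\mathcal I$ with probability at least $1/2$. Apply Lemma 2 with $X_i=z_iz_i^\top$ and $Y_i=2\cdot\mathbb 1_{i\in\mathcal I}X_i$. Except with probability $de^{-L}$,
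$$\lambda I+\sum_{i\in\mathcal I}z_iz_i^\top\succeq A/5.$$
Condition on magnitudes for which this holds.

Let $\phi_i$ be the identity for $i\in\mathcal I$, and $\psi_\tau$ otherwise. Define
$$F_\sigma(\Delta)=\lambda\Delta+\sum_iz_i\,\phi_i(z_i^\top\Delta-\sigma_i|\nu_i|).$$
This is the gradient of a function that is $\frac15$-strongly convex in $\|\cdot\|_A$. It is therefore a bijection, and
$$|x^\top(F_\sigma^{-1}(u)-F_\sigma^{-1}(u'))|\le5\|x\|_{A^{-1}}\|u-u'\|_{A^{-1}}.\tag{2}$$

*Step 2: concentration.* Put $H(\sigma,g)=x^\top F_\sigma^{-1}(2\tau\sum_ig_iz_i)$. Since $H(-\sigma,-g)=-H(\sigma,g)$, its mean is zero. Since $\|\sum_ig_iz_i\|_{A^{-1}}\le\|g\|$, it is $\Lambda$-Lipschitz in $g$, with $\Lambda=10\tau\|x\|_{A^{-1}}$.

At every point, $F_{\sigma^i}-F_\sigma$ equals $z_i$ times a scalar of modulus at most $2\tau$. A sign flip can thus be absorbed into the perturbation: $H(\sigma^i,g)=H(\sigma,g+\kappa\mathbf e_i)$ for some $\kappa\in[-1,1]$ depending on $(\sigma,g,i)$. Consequently
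$$|H(\sigma^i,g)-H(\sigma,g)|\le\int_{-1}^1|\partial_iH(\sigma,g+\kappa\mathbf e_i)|\,d\kappa .$$
Let $\bar H(\sigma)=\mathbb E_gH(\sigma,g)$. A Gaussian change of measure and Cauchy–Schwarz give
$$|\bar H(\sigma^i)-\bar H(\sigma)|\le\big(\mathbb E_g(\partial_iH)^2\big)^{1/2}\int_{-1}^1e^{\kappa^2/2}\,d\kappa .$$
The integral is less than $\sqrt6$, and $\|\nabla_gH\|\le\Lambda$ almost everywhere. Hence $\sum_i(\bar H(\sigma^i)-\bar H(\sigma))^2\le6\Lambda^2$.

The two concentration inequalities now give $\mathbb Ee^{\gamma H}\le e^{2\gamma^2\Lambda^2}$. Except with probability $2e^{-L}$,
$$|H|\le\Lambda\sqrt{8L}\le7b\sqrt\lambda\,\|x\|_{A^{-1}}.$$

*Step 3: return to (1).* Put $\tilde\Delta=F_\sigma^{-1}(2\tau\sum_ig_iz_i-\lambda\theta_*)$. By (2), Step 2 and $\|\lambda\theta_*\|_{A^{-1}}\le\sqrt\lambda$,
$$|x^\top\tilde\Delta|\le12b\sqrt\lambda\,\|x\|_{A^{-1}}.$$
Take a union bound over $x,z_1,\dots,z_n$. As $\|z_i\|_{A^{-1}}\le\lambda^{-1/2}$, every $i\in\mathcal I$ has $|z_i^\top\tilde\Delta-\nu_i|\le14b=\tau$. So every $\phi_i$ agrees with $\psi_\tau$ at its argument, and $\theta_*+\tilde\Delta$ solves (1). By uniqueness it equals $\hat\theta$. ∎

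**Proof of Proposition 1.** We first show that random pairing preserves $G$. For a set $R$ of $n$ records, let
$$W_R=\frac1{4n}\sum_{\{i,j\}\subseteq R}(x_i-x_j)(x_i-x_j)^\top=\frac14\sum_{i\in R}(x_i-\bar x_R)(x_i-\bar x_R)^\top,$$
with $W_\varnothing=0$. Adding a context $x$ to a nonempty $R$ increases $W_R$ by
$$\frac{n}{4(n+1)}(x-\bar x_R)(x-\bar x_R)^\top\preceq I.\tag{3}$$

Suppose the $k$-th pair is drawn from a set $R$ of $n$ unpaired records, leaving $R'$. Put $X_k=W_R-W_{R'}$ and $Y_k=z_kz_k^\top$. By (3), $0\preceq X_k\preceq2I$. Counting pairs gives, conditionally on the past,
$$\mathbb EY_k=\frac2{n-1}W_R,\qquad \mathbb EW_{R'}=\frac{n-3}{n-1}W_R\quad(n\ge3).$$
Thus $X_k$ and $Y_k$ have the same conditional mean when $n\ge3$, while $Y_k=2X_k$ when $n=2$. The $X_k$ sum to $G-\lambda I$. Except with probability $de^{-L}$, Lemma 2 gives $\lambda I+\sum_kz_kz_k^\top\succeq G/4$.

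Condition on such a pairing. The noise in $y_k$ is $(\chi_i-\chi_j+\zeta_i-\zeta_j)/2$. It is symmetric because $\chi_i$ and $\chi_j$ have the same law. These noises are independent and have first absolute moment at most $b$. Lemma 3 therefore gives
$$|(x-\bar x_c)^\top(\hat\theta-\theta_*)|\le\alpha_1\|x-\bar x_c\|_{G^{-1}}.$$
By Lemma 1, the clipped sum is within $4b(L/n_c)^{1/q}$ of $\bar x_c^\top\theta_*$. The total failure probability is at most $(2d+T+4)e^{-L}\le8dTe^{-L}$. ∎

### 5.2 Proof of Theorem 1

The next lemma is the argument of Auer [2002] in the form we need.

**Lemma 4.** *Run either version of Algorithm 3, with $\xi_t\equiv0$ in the case of SupBPH. Suppose that $|\Psi^s|\le(D_12^s)^2+(D_22^s)^q$ always holds for every $s$. Then, with probability at least $1-\delta$,*
$$R(T)\le4+32D_1\sqrt T+32D_2T^{1/p}.$$

**Proof.** Give each stage its own independent copy of all noise variables and internal randomness. A round that ends at stage $s$ takes its coin and payoff from copy $s$. This does not change the law of the interaction, because the stage is selected before the coin and payoff are drawn.

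By induction on $s$ and then on $t$, copies $1,\dots,s-1$ determine the whole design at stage $s$. Indeed, they determine which rounds reach stage $s$ and with which candidates. The decision to explore there uses only widths, which depend only on the design.

Conditioning on these copies, we may apply Proposition 1 or 2. A union bound over at most $KT^2$ triples $(t,s,a)$ makes all intervals valid with probability at least $1-\delta$.

On this event an optimal arm is never eliminated. The offset $x_{t,o}^\top\theta_*$ in BCF is harmless because it is common to all candidates. Every arm surviving stage $s$ has gap at most $2^{2-s}$, and all gaps are at most $2$. Hence
$$R(T)\le4+\sum_s2^{3-s}|\Psi^s|.$$
Finally, for $k\ge2$, splitting the following sum at $2^{-s}=DT^{-1/k}$ leaves two geometric series:
$$\sum_s2^{-s}\min\{T,(D2^s)^k\}\le4DT^{1-1/k}.$$
Apply this with $k=2$ and $k=q$. ∎

**Proof of Theorem 1.** Consider a record added to $\Psi^s$. At least one of two cases holds at that moment.

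In the first case, $n_c<L(8b2^s)^q$. This happens at most $2ML(8b2^s)^q$ times.

In the second case, $n_c\ge1$ and $\alpha_1\|x-\bar x_c\|_{G^{-1}}>2^{-s-1}$. By (3), $\det G$ then grows by a factor of at least $1+4^{-s}/(32\alpha_1^2)$. The matrix $G$ never decreases, and $\ln\det(G/\lambda)\le d\ln(1+T)\le dL$. So this case happens at most $64dL\alpha_1^24^s$ times.

Apply Lemma 4 with $D_1=8\alpha_1\sqrt{dL}$ and $D_2=8b(2ML)^{1/q}$. ∎

### 5.3 Proof of Proposition 2

Clipping at $h$ can move a mean by order $h^{1-p}$. Its failure to be additive is smaller by a factor of $h$.

**Lemma 5.** *If $U$ and $V$ are independent with $p$-th absolute moments at most $b^p$, then*
$$|\mathbb E\psi_h(U+V)-\mathbb E\psi_h(U)-\mathbb E\psi_h(V)|\le8b(b/h)^p.$$

**Proof.** Let $D=|\psi_h(U+V)-\psi_h(U)-\psi_h(V)|$. Both $\psi_h(U+V)-\psi_h(U)$ and $\psi_h(V)$ lie between $0$ and $V$, so $D\le|V|$. Likewise $D\le|U|$. Also $D=0$ when $|U|,|V|\le h/2$. Therefore
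$$D\le|V|\mathbb 1_{|U|>h/2}+|U|\mathbb 1_{|V|>h/2}.$$
Independence and Markov's inequality give $\mathbb ED\le2b(2b/h)^p$. ∎

**Proof of Proposition 2.** Let $\gamma_c=\int\psi_h\,dQ_c$ and $\vartheta=(\theta_*,\gamma_1,\dots,\gamma_M)$. Then $\|\vartheta\|\le2b\sqrt M$.

We have $\mathbb E\psi_h(\zeta_{t,a})=0$, $|x_{t,a}^\top\theta_*|\le h$ and $(b/h)^p=\omega/\sqrt T$. Three applications of Lemma 5 give
$$\big|\mathbb E\psi_h(r_{t,a})-x_{t,a}^\top\theta_*-\gamma_{c_{t,a}}-\mathbb E\psi_h(\xi_t)\big|\le24b\omega/\sqrt T.$$
Write $\tilde y_i=\psi_{2h}(y_i)$, which is $2\sigma\psi_h(r_{t,a_t})$ for the recorded round. Averaging over the coin cancels the shock, so
$$\mathbb Ey_i=z_i^\top\theta_*,\qquad|\mathbb E\tilde y_i-u_i^\top\vartheta|\le48b\omega/\sqrt T.\tag{4}$$
Moreover, $\mathbb E|y_i|^p\le(2b)^p$ and $\mathbb E\tilde y_i^2\le4b^ph^{2-p}=4b^2\omega^2$.

The constraint on $f$ makes the last $M$ coordinates of $\tilde u$ vanish. Hence
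$$z^\top\theta_*=\sum_if_i\,\mathbb Ey_i+\tilde u^\top\vartheta .$$
By Lemma 1, the first clipped sum estimates the first term within $8bL^{1/q}\|f\|_p$.

For the second term, put $N=\|\tilde u\|_{A^{-1}}$, so that $\|\beta\|\le N$. There are three errors.

- By Lemma 1, the second clipped sum is within $8b\omega\sqrt L\,N$ of $\sum_i\beta_i\mathbb E\tilde y_i$.
- By (4) and $\|\beta\|_1\le\sqrt TN$, the latter is within $48b\omega N$ of $\sum_i\beta_iu_i^\top\vartheta$.
- Finally, $|\sum_i\beta_iu_i^\top\vartheta-\tilde u^\top\vartheta|=|\tilde u^\top A^{-1}\vartheta|/M\le2bN$.

Their sum is at most $\alpha_2N$. ∎

### 5.4 Proof of Theorem 2

View each record with two different labels as an edge between them. We need to show that cheap flows appear after few edges. The argument uses bundles of greedy spanners [Althöfer et al., 1993; Koutis, 2014].

**Lemma 6.** *Add edges one at a time to a loopless multigraph on $M\ge2$ vertices, and let $\ell=2\lceil\log_2M\rceil$. At most $2(M-1)n$ edges arrive while their endpoints are not joined by $n$ edge-disjoint paths of length at most $\ell$.*

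**Proof.** Keep $n$ initially empty graphs. Put each such edge into the first graph in which its endpoints are at distance greater than $\ell$. One exists, since otherwise the graphs would supply $n$ edge-disjoint short paths.

None of these graphs has a cycle of length at most $\ell+1$. A subgraph of minimum degree at least three would therefore have at least $3\cdot2^{\ell/2-1}>M$ vertices. So vertices of degree at most two can be deleted one after another, and each graph has at most $2(M-1)$ edges. ∎

**Proof of Theorem 2.** Fix $s$. First count the records added with $\alpha_2\|u\|_{A^{-1}}>2^{-s}/3$. Since $\|u\|^2\le6$, we have $\ln\det(MA)\le(d+M)\ln(1+6T)\le(d+M)L$. The determinant argument of Section 5.2 bounds their number by $18(d+M)L\alpha_2^24^s$. This count includes all records with $m=0$, since $f=0$ is feasible for them. For $M=1$ there are no other records.

For $M\ge2$, set
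$$n=\big\lceil\ell(3\alpha_22^s)^2+L(24b\ell^{1/p}2^s)^q\big\rceil.$$
Consider any other record. Suppose that, on its arrival, its labels are joined by $n$ edge-disjoint paths of length at most $\ell$. Sending flow $1/n$ along each path gives a feasible $f$ with
$$\|f\|\le\sqrt{\ell/n},\qquad\|f\|_p\le\ell^{1/p}n^{-1/q}.$$
As $\|\sum_if_iu_i\|_{A^{-1}}\le\|f\|$, we get
$$w_a\le\alpha_2\|u\|_{A^{-1}}+\alpha_2\sqrt{\ell/n}+8bL^{1/q}\ell^{1/p}n^{-1/q}\le2^{-s}.$$
This contradicts the decision to explore. By Lemma 6 there are at most $2(M-1)n$ such records.

Since $\ell\le3L$, Lemma 4 applies with $D_1\le C\alpha_2\sqrt{(d+M)L}$ and $D_2\le CbL(M-1)^{1/q}$. The identity $\omega\sqrt T=T^{2/(2+p)}$ completes the proof. ∎

### 5.5 Proof of Theorem 3

We use the usual change of measure.

**Lemma 7.** *Consider $n\ge2$ bandits, each with $n$ arms and i.i.d. payoffs, and a reference law $P_0$. In bandit $j$, suppose that:*

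- *arm $j$ has a law $P$ with $\mathrm{KL}(P_0\|P)\le\kappa_1$;*
- *every other arm has gap at least $\Delta/2$ and a law $P$ with $\mathrm{KL}(P_0\|P)\le\kappa_0$.*

*If $T\kappa_0+T\kappa_1/n\le1/8$, every algorithm has expected regret at least $\Delta T/8$ in one of these bandits.*

**Proof.** When all arms have law $P_0$, some arm $j$ is played at most $T/n$ times in expectation. By the chain rule, the divergence from this experiment to bandit $j$ is at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$. So in bandit $j$, arm $j$ is played at most $3T/4$ times in expectation. ∎

**Proof of (a).** We place two standard constructions inside Assumption 1.

For the first, give arm $a\le M$ context $\mathbf e_a$ and label $a$. Any further arms are copies of arm 1 and are identified with it. Let $\Delta^q=M/(16T)$. In instance $j$, set $\theta_*=\Delta\mathbf e_j$. Arm $j$ pays $\Delta^{1-q}$ with probability $\Delta^q$, and all other payoffs are zero. The noise has $p$-th moment at most $4$. Lemma 7 applies with $P_0$ the point mass at zero, $\kappa_0=0$ and $\kappa_1=2\Delta^q$. It gives regret at least $M^{1/q}T^{1/p}/32$.

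For the second, let every $Q_c$ be $N(0,1)$. Use $d$ blocks of $n=\lfloor T/d\rfloor$ rounds, followed by zero contexts. In block $j$, arm 1 has context $\mathbf e_j$ and all other arms have context $-\mathbf e_j$. Draw the coordinates of $\theta_*$ independently and uniformly from $\pm1/(2\sqrt n)$. Then $\|\theta_*\|\le1$ because $n\ge d$.

Even after $n$ observations, any guess of a coordinate's sign errs with probability at least $\mathbb P(N(0,1)>1/2)>0.3$. Each error costs $1/\sqrt n$. The average regret is thus at least $0.3d\sqrt n\ge0.2\sqrt{dT}$. The larger of the two bounds gives (a). ∎

For (b), we let an arm's symmetric outliers be slightly more frequent under one sign of the shock. This hides a shift of its mean exactly on the bulk of the distribution.

Let $\mathcal U$ be the uniform law on $[-2,2]$. Let $J_\pi$ be the law that is $N(0,\pi^{-2/p})$ with probability $\pi$ and zero otherwise. Its $L_p$ norm is at most $1$.

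**Lemma 8.** *Let $0<\pi\le1/2$ and $|\mu|\le\pi$. There are symmetric laws $Z_1,Z_{-1}$, with $L_p$ norms at most $4$, having the following property. If $B$ is a fair sign and $\zeta\sim Z_B$, the law $P$ of $\mu+B+\zeta$ satisfies*
$$\mathrm{KL}(\mathcal U*J_\pi\,\|\,P)\le8\pi^{1+2/p}.$$

**Proof.** With probability $(1-\pi)(1-B\mu)$, let $\zeta$ be uniform on $[-(1-B\mu),\,1-B\mu]$. Otherwise let it be $N(0,\pi^{-2/p})$. The first probability lies in $[1-2\pi,1]$, so the $L_p$ norm is at most $2+2^{1/p}\le4$.

In the uniform case, $\mu+B+\zeta$ ranges over $[2\mu,2]$ when $B=1$ and over $[-2,2\mu]$ when $B=-1$. On either interval its contribution to the density of $P$ is exactly $(1-\pi)/4$. Hence
$$P=(1-\pi)\,\mathcal U+\pi\mathcal G,\qquad\mathcal U*J_\pi=(1-\pi)\,\mathcal U+\pi\mathcal G_0,$$
where $\mathcal G$ and $\mathcal G_0$ are mixtures of Gaussians with variance $\pi^{-2/p}$ and means in $[-2,2]$. Joint convexity bounds the divergence by $\pi\cdot4^2\pi^{2/p}/2$. ∎

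**Proof of (b).** We use almost orthogonal arms, as in lower bounds for misspecified linear models [Du et al., 2020; Lattimore et al., 2020]. Let $\kappa=2\sqrt{\ln K/d}\le1/2$. Hoeffding's inequality for random sign vectors gives unit vectors $x_1,\dots,x_K$ with $|x_a^\top x_j|\le\kappa$ for $a\ne j$. These are the contexts in every round. Put
$$\rho=1+2/p\in[2,3),\qquad\Delta=\min\{K^{1/\rho},1/\kappa\}\,(128T)^{-1/\rho}.$$
Since $K\le T$, we have $\Delta\le1/2$.

In instance $j$, set $\theta_*=\Delta x_j$. Draw independent fair signs $B_1,\dots,B_T$ in advance and let $\xi_t=B_t$. Given $B_t$, define the symmetric noise as follows.

- For arm $j$, use Lemma 8 with $\pi=\mu=\Delta$, and add an independent draw from $J_{\kappa\Delta}$.
- For $a\ne j$, use Lemma 8 with $\pi=\kappa\Delta$ and $\mu=x_a^\top\theta_*$, and add an independent draw from $J_\Delta$.

Each noise has $L_p$ norm at most $5$. Every fixed sign sequence therefore defines an instance of Assumption 1.

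Averaged over the unobserved signs, these instances form an i.i.d. bandit. Take $P_0=\mathcal U*J_{\kappa\Delta}*J_\Delta$. Convolution cannot increase divergence, so Lemma 8 permits
$$\kappa_0=8(\kappa\Delta)^\rho\le\frac1{16T},\qquad\kappa_1=8\Delta^\rho\le\frac K{16T}.$$
Every arm $a\ne j$ has gap at least $\Delta/2$. By Lemma 7, for some $j$ the averaged regret is at least $\Delta T/8$. The same bound then holds for some fixed sign sequence. Since $1/\rho=\frac{1+\epsilon}{3+\epsilon}$ and $16\cdot128^{1/\rho}<200$, this proves (b). ∎

## 6 Conclusion and Future Work

When noise laws persist and their labels are observed, the coefficient of $T^{\frac1{1+\epsilon}}$ is governed by the number of labels. The dimension multiplies only $\sqrt T$, or $T^{\frac2{3+\epsilon}}$ in the presence of a common shock.

Our lower bounds do not settle the case $M>d$. They also leave open whether the first term of Theorem 2 can be improved when there are few arms, when the shock is centered, or when the symmetric component is absent. We have not evaluated the algorithms numerically or optimized their constants.
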